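# Exponential Bellman Comparison: A Short Proof of the Sharp Sample Complexity of the Plug-In Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zurek and Chen (2026) proved that solving the empirical MDP built from $O(SA(1-\gamma)^{-3}\varepsilon^{-2}\log(SA/\delta))$ generative-model samples yields an $\varepsilon$-optimal policy, for every accuracy $\varepsilon$. We prove this theorem in about two pages and lower its constant from $37$ to $5/2$, or to $\sqrt2$ under exact planning. The proof uses Markov's inequality, convexity, Hoeffding's lemma, and a comparison of two monotone contractions that differ in one coordinate. It needs no absorbing MDPs, Bernstein inequalities, or total-variance bounds. A span-dependent version of one lemma also gives their two main average-reward upper bounds, with the constants $802$ and $54$ lowered to $20$ and $6$.

## 1 Introduction

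Given independent transitions from every state-action pair of an unknown Markov decision process (MDP), the plug-in approach treats the observed frequencies as the true kernel and plans accordingly. The algorithm is elementary, but its sharp analysis is recent. Zurek and Chen (2026) showed that it is minimax optimal up to a constant factor under nonadaptive sampling. Their upper bound has to overcome two obstacles. The empirical optimal value function depends on the samples against which it is averaged, and adding up worst-case one-step errors loses a factor of the horizon in the sample complexity.

Our first contribution is a direct way past the dependence. If a confidence bound for one transition row is a monotone, nonexpansive function of the value vector, then its validity at fixed vectors implies its validity at the empirical optimal value function, with the same failure probability. The Chernoff bound with a fixed parameter has this form.

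Our second contribution is to obtain the correct power of the horizon from that same bound. After exponentiation it becomes a linear Bellman inequality. Solving this inequality and then applying Hoeffding's lemma replaces the usual variance analysis.

Together these steps prove the main theorem of Zurek and Chen (2026, Theorem 1) in a slightly stronger form. The whole proof is in Sections 6–8. Section 9, which that proof does not use, treats the average-reward upper bounds. We do not revisit the lower bounds.

## 2 Notation and Problem Setup

Inequalities, products, exponentials and logarithms of vectors are taken entrywise, and a scalar added to a vector is added to every entry. We write $\|x\|_{\rm span}=\max_i x_i-\min_i x_i$. A map $F$ is *monotone* if $x\le y$ implies $F(x)\le F(y)$. Contractions are with respect to $\|\cdot\|_\infty$. Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2) states that for a probability row vector $p$ and a real vector $x$,
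$$\log (p\,e^{x})\le px+\tfrac18\|x\|_{\rm span}^2. \tag{1}$$

**MDPs.** The MDP has $S\ge2$ states, $A$ actions, rewards $r(s,a)\in[0,1]$, and a transition matrix $P\in\mathbb R^{SA\times S}$ with rows $P_{sa}$. A *policy* is always stationary and may be randomized. Its reward vector $r_\pi$ and transition matrix $P_\pi$ are obtained by averaging $r(s,a)$ and $P_{sa}$ over $a\sim\pi(\cdot\mid s)$.

**Discounted MDPs.** For $\gamma\in(0,1)$ put $H_\gamma=1/(1-\gamma)$. The value of $\pi$ is $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi\in[0,H_\gamma]^S$. Some policy attains $V^\star=\max_\pi V^\pi$ in all states. Let $(MQ)(s)=\max_aQ(s,a)$. Then $Q^\star=r+\gamma PV^\star$ is the fixed point of the monotone contraction $Q\mapsto r+\gamma PMQ$, and $V^\star=MQ^\star$.

**Average-reward MDPs.** In any finite MDP, the gain of $\pi$, the optimal gain, and the optimal bias are given by the following limits as $\gamma\uparrow1$ (Puterman, 1994):
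$$\rho^\pi=\lim(1-\gamma)V^\pi,\qquad \rho^\star=\lim(1-\gamma)V^\star,\qquad h^\star=\lim\,(V^\star-H_\gamma\rho^\star).$$
A policy is *bias-optimal* if $V^\star-V^\pi\to0$. The *diameter* is at most $D$ if, for any two states, some policy leads from the first to the second in expected time at most $D$. An MDP is *weakly communicating* if it consists of a closed set of finite diameter together with states that are transient under every policy. In that case $\rho^\star$ is a constant vector.

### 2.1 Sampling Model

The rewards are known. From each row $P_{sa}$ we receive $n$ draws, and all $nSA$ draws are independent. Their empirical distributions form the rows of $\widehat P$. A hat marks a quantity computed in the MDP $(\widehat P,r)$. The *planning error* of a policy is
$$\varepsilon_\pi:=\|\widehat V^\star-\widehat V^\pi\|_\infty .$$

## 3 Related Work

| Reference | Logarithmic factor | Largest $\varepsilon$ | Decoupling | Horizon argument |
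|---|---|---|---|---|
| Agarwal et al. (2020) | $\log\frac{SAH_\gamma}{\delta}$ | $\sqrt{H_\gamma}$ | absorbing MDPs, net | total variance |
| Li et al. (2024), perturbed rewards | $\log\frac{SAH_\gamma}{\varepsilon\delta}$ | $H_\gamma$ | absorbing MDPs, net | multistep expansion |
| Zurek and Chen (2025) | $\log^3\frac{SAH_\gamma}{\varepsilon\delta}$ | $H_\gamma$ | absorbing MDPs, net | multistep expansion |
| Zurek and Chen (2026) | $\log\frac{SA}{\delta}$ | $H_\gamma$ | absorbing MDPs, bracketing | self-bounding total variance |
| **Theorem 1** | $\log\frac{SA}{\delta}$ | $H_\gamma$ | sign comparison | convexity and (1) |

*Table 1: Analyses of the discounted plug-in approach. Each sample bound is of order $SAH_\gamma^3\varepsilon^{-2}$ times the listed factor.*

**Discounted MDPs.** Azar et al. (2013) obtained the power $H_\gamma^3$ by combining Bernstein's inequality with a total-variance bound, and the earlier works in Table 1 build on that method. Leave-one-out arguments were brought to this problem by Agarwal et al. (2020) and, for policy evaluation, by Pananjady and Wainwright (2021). Li et al. (2024) leave out a single state-action pair, as we do.

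The closest work is Zurek and Chen (2026), which contains the only previous proof of the sharp bound that we know. The idea that monotonicity can replace a covering argument is theirs. They separate active from inactive actions, introduce a one-parameter family of absorbing MDPs, bracket the root of a scalar residual, and compare variances across the bracket. Lemma 6 is an operator form of their monotonicity idea. Pairing it with a confidence bound that is itself monotone makes those four steps unnecessary.

**Exponential utility and monotone bonuses.** The map $V\mapsto t^{-1}\log(pe^{tV})$ is the certainty equivalent of risk-sensitive control (Howard and Matheson, 1972). Fei et al. (2021) analyze the exponentiated Bellman equation, and Mortensen and Talebi (2025) study the discounted risk-sensitive problem with a generative model. In those works the map defines the objective, whereas here it occurs only in the proof. In online learning, Zhang et al. (2021) design bonuses that preserve monotonicity, and Lee and Oh (2025) avoid empirical variances by fixing the parameter of a concentration bound in advance.

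**Average-reward MDPs.** The reduction to a discounted problem was developed by Jin and Sidford (2021), Wang et al. (2022), and Zurek and Chen (2024). In Section 9 we follow Zurek and Chen (2026) in bounding the empirical span in terms of itself, and in reaching the undiscounted method through $\gamma\uparrow1$. We do not need their second concentration analysis or their bound on the empirical diameter.

## 4 Main Results

### 4.1 Discounted MDPs

**Theorem 1.** *Let $\gamma,\delta\in(0,1)$ and $n\ge1$, and put*
$$\eta=\sqrt{\frac{2\log(2SA/\delta)}{(1-\gamma)^3n}}.$$
*On an event of probability at least $1-\delta$,*
$$\|\widehat Q^\star-Q^\star\|_\infty\le\eta\qquad\text{and}\qquad V^\pi\ge V^\star-\eta-\frac{\varepsilon_\pi}{1-\gamma}\quad\text{for every policy }\pi. \tag{2}$$
*On the same event, every policy with $\varepsilon_\pi\le\frac1{(1-\gamma)n}$ satisfies*
$$V^\pi\ge V^\star-\frac52\sqrt{\frac{\log(2SA/\delta)}{(1-\gamma)^3n}}. \tag{3}$$

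Theorem 1 of Zurek and Chen (2026) bounds $\|\widehat Q^\star-Q^\star\|_\infty$ and the loss in (3) by $37\sqrt{\log(16SA/\delta)/((1-\gamma)^3n)}$, for the same policies and all $n$. It therefore follows from the statement above. With exact planning, $n\ge2(1-\gamma)^{-3}\varepsilon^{-2}\log(2SA/\delta)$ samples per pair give accuracy $\varepsilon$.

### 4.2 Average-Reward MDPs

**Theorem 2.** *Let $P$ be weakly communicating, let $H>0$ satisfy $\|h^\star\|_{\rm span}\le H$, and let $\gamma,\delta\in(0,1)$ satisfy $H_\gamma=\sqrt{nH/\log(8SA/\delta)}$. Put $\eta=20\sqrt{H\log(8SA/\delta)/n}$. On an event of probability at least $1-\delta$, we have $\|(1-\gamma)\widehat V^\star-\rho^\star\|_\infty\le\eta$, and every policy with $\varepsilon_\pi\le\frac1{(1-\gamma)n}$ satisfies $\rho^\pi\ge\rho^\star-\eta$.*

**Theorem 3.** *Let $P$ have diameter at most $D$, let $\delta\in(0,1)$, and put $\eta=6\sqrt{D\log(2SA/\delta)/n}$. On an event of probability at least $1-\delta$, we have $\|\widehat\rho^\star-\rho^\star\|_\infty\le\eta$, and every policy that is bias-optimal for $\widehat P$ satisfies $\rho^\pi\ge\rho^\star-\eta$.*

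The corresponding bounds of Zurek and Chen (2026) are $802\sqrt{H\log(8SA/\delta)/n}$ and, for deterministic policies, $54\sqrt{D\log(24S^3A/\delta)/n}$.

## 5 Proof Ideas

All three theorems rest on one event. For $\lambda,\ell>0$, let $\mathcal E(\lambda,\ell)$ be the event that
$$t\,\widehat P_{sa}\widehat V^\star\le\log\big(P_{sa}e^{t\widehat V^\star}\big)+\ell\qquad\text{for all }(s,a)\text{ and both }t=\pm\lambda. \tag{4}$$
With a fixed vector in place of $\widehat V^\star$, each of these inequalities is a Chernoff bound and fails with probability at most $e^{-n\ell}$.

To pass to $\widehat V^\star$, we replace row $(s,a)$ of the empirical Bellman operator by the confidence bound itself. The new fixed point does not depend on the samples from that row. We never need to show that it is close to the old one, because the bound fails at one fixed point exactly when it fails at the other.

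To use (4), one could apply (1) at every time step. This costs $\lambda H_\gamma^2/8$ per step and $\lambda H_\gamma^3/8$ in total, which is too much. We solve the Bellman recursion first and apply (1) afterwards, so the cost $\lambda H_\gamma^2/8$ is paid only once. The resulting error $\ell H_\gamma/\lambda+\lambda H_\gamma^2/8$ equals $\sqrt{\ell H_\gamma^3/2}$ at the best $\lambda$.

## 6 Error Decomposition

Both lemmas in this section are deterministic. The first turns (4) into Bellman inequalities for the true kernel.

**Lemma 4.** *On $\mathcal E(\lambda,\ell)$, every policy $\pi$ satisfies*
$$t\widehat V^\star\le t\,r_\pi+\gamma\log\big(P_\pi e^{t\widehat V^\star}\big)+c$$
*for both $(t,c)=(-\lambda,\ \ell)$ and $(t,c)=(\lambda,\ \ell+\lambda\varepsilon_\pi)$.*

*Proof.* The empirical Bellman equations and $\widehat V^\star\ge\widehat V^\pi$ give
$$0\le\widehat V^\star-r_\pi-\gamma\widehat P_\pi\widehat V^\star\le\widehat V^\star-r_\pi-\gamma\widehat P_\pi\widehat V^\pi=\widehat V^\star-\widehat V^\pi\le\varepsilon_\pi .$$
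Averaging (4) over $a\sim\pi(\cdot\mid s)$ and using concavity of the logarithm gives $t\widehat P_\pi\widehat V^\star\le\log(P_\pi e^{t\widehat V^\star})+\ell$. Multiply the display by $t$, substitute this bound, and use $\gamma\ell\le\ell$. ∎

The second lemma solves such an inequality.

**Lemma 5.** *Suppose that a policy $\pi$, a vector $V\in\mathbb R^S$, and numbers $t,c$ satisfy*
$$tV\le t\,r_\pi+\gamma\log\big(P_\pi e^{tV}\big)+c. \tag{5}$$
*Then $t(V-V^\pi)\le cH_\gamma+t^2H_\gamma^2/8$.*

*Proof.* The right side of (5) is the average of $H_\gamma(tr_\pi+c)$ and $\log(P_\pi e^{tV})$ with weights $1-\gamma$ and $\gamma$. By convexity of the exponential,
$$e^{tV}\le(1-\gamma)\,e^{H_\gamma(tr_\pi+c)}+\gamma P_\pi e^{tV}.$$
Move the last term to the left and multiply by the nonnegative matrix $(I-\gamma P_\pi)^{-1}$. This gives
$$e^{tV}\le Ke^{H_\gamma(tr_\pi+c)},\qquad K:=(1-\gamma)(I-\gamma P_\pi)^{-1}.$$
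The rows of $K$ are probability vectors, $H_\gamma Kr_\pi=V^\pi$, and $\|r_\pi\|_{\rm span}\le1$. Taking logarithms and applying (1) to each row yields $tV\le tV^\pi+cH_\gamma+t^2H_\gamma^2/8$. ∎

## 7 Concentration Inequalities

We begin with the comparison that removes the dependence between $\widehat P_{sa}$ and $\widehat V^\star$.

**Lemma 6.** *Let $F,G:\mathbb R^m\to\mathbb R^m$ be monotone contractions with fixed points $x$ and $y$, respectively. Suppose that $F_j=G_j$ for every coordinate $j\ne i$. Then $F_i(x)-G_i(x)$ and $F_i(y)-G_i(y)$ have the same sign.*

*Proof.* The vectors $x=F(x)$ and $G(x)$ agree outside coordinate $i$. If $F_i(x)>G_i(x)$, monotonicity gives $x\ge G(x)\ge G(G(x))\ge\cdots$. This sequence converges to $y$, so $x_i>G_i(x)\ge y_i$. If $F_i(x)<G_i(x)$, the reversed inequalities give $x_i<y_i$. If $F_i(x)=G_i(x)$, then $G(x)=x$, so $x=y$.

Thus $F_i(x)-G_i(x)$ has the sign of $x_i-y_i$. Exchanging $F$ and $G$ shows that $G_i(y)-F_i(y)$ has the sign of $y_i-x_i$. ∎

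**Lemma 7.** *For all $\gamma\in(0,1)$ and $\lambda,\ell>0$, the event $\mathcal E(\lambda,\ell)$ has probability at least $1-2SAe^{-n\ell}$.*

*Proof.* Fix $(s,a)$ and $t\in\{\lambda,-\lambda\}$, and define
$$\Phi(V):=\frac{\log(P_{sa}e^{tV})+\ell}{t}.$$
For a nonrandom $V\in\mathbb R^S$, Markov's inequality gives
$$\mathbb P\big(t\widehat P_{sa}V>t\Phi(V)\big)\le e^{-nt\Phi(V)}\,\mathbb E\,e^{nt\widehat P_{sa}V}=e^{-nt\Phi(V)}\big(P_{sa}e^{tV}\big)^n=e^{-n\ell}. \tag{6}$$

For either sign of $t$, the function $\Phi$ is monotone and satisfies $\Phi(V+c)=\Phi(V)+c$ for scalars $c$. Hence it is $1$-Lipschitz in $\|\cdot\|_\infty$. Let $F(Q)=r+\gamma\widehat PMQ$, and let $G$ equal $F$ except that
$$G_{sa}(Q)=r(s,a)+\gamma\,\Phi(MQ).$$
Both maps are monotone $\gamma$-contractions, and $F$ has fixed point $\widehat Q^\star$. Let $\widetilde Q$ be the fixed point of $G$ and put $\widetilde V=M\widetilde Q$. By Lemma 6,
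$$t\widehat P_{sa}\widehat V^\star>t\Phi(\widehat V^\star)\quad\Longleftrightarrow\quad t\widehat P_{sa}\widetilde V>t\Phi(\widetilde V).$$

The left side says that (4) fails for this choice of $(s,a)$ and $t$. The map $G$, and therefore $\widetilde V$, is determined by the samples from pairs other than $(s,a)$. Conditioning on those samples and applying (6) bounds the probability of the right side by $e^{-n\ell}$. A union bound over the $2SA$ choices finishes the proof. ∎

## 8 Proof of the Main Result

*Proof of Theorem 1.* Take $\ell=\log(2SA/\delta)/n$ and $\lambda=\sqrt{8\ell/H_\gamma}$, so that
$$\frac{\ell H_\gamma}{\lambda}+\frac{\lambda H_\gamma^2}{8}=\frac\eta2 .$$
We work on $\mathcal E(\lambda,\ell)$, which has probability at least $1-\delta$ by Lemma 7. Apply Lemmas 4 and 5 with $t=-\lambda$ and an optimal policy of the true MDP, and then with $t=\lambda$ and an arbitrary policy $\pi$. After division by $\lambda$, the two conclusions read
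$$V^\star-\frac\eta2\ \le\ \widehat V^\star\ \le\ V^\pi+\frac\eta2+H_\gamma\varepsilon_\pi. \tag{7}$$
This proves the policy bound in (2).

Choosing $\pi$ with $\varepsilon_\pi=0$ in (7) and using $V^\pi\le V^\star$ shows that $\|\widehat V^\star-V^\star\|_\infty\le\eta/2$. By (4) and (1), we also have $\|(\widehat P-P)\widehat V^\star\|_\infty\le\ell/\lambda+\lambda H_\gamma^2/8\le\eta/2$. The other bound in (2) now follows from
$$\widehat Q^\star-Q^\star=\gamma(\widehat P-P)\widehat V^\star+\gamma P(\widehat V^\star-V^\star).$$

For (3), note that $n\ell\ge\log4>1$. If $n<H_\gamma$, then $\sqrt{\ell H_\gamma^3}>H_\gamma$ and there is nothing to prove. Otherwise
$$H_\gamma\varepsilon_\pi\le H_\gamma^2/n\le\sqrt{H_\gamma^3/n}\le\sqrt{\ell H_\gamma^3},$$
and (3) follows from (2) because $\sqrt2+1<5/2$. ∎

## 9 Span-Based Refinement

The failure probability in Lemma 7 involves neither $\gamma$ nor the size of $\widehat V^\star$, so that lemma applies unchanged to the average-reward problem. Only Lemma 5 needs a variant.

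**Lemma 8.** *If (5) holds with $0\le V\le H_\gamma$ and $c\ge0$, then $t(V-V^\pi)\le H_\gamma\big(c+t^2\|V\|_{\rm span}\big)$.*

*Proof.* Let $s_0$ maximize $tV(s)$, and put
$$y=t\big(V-V(s_0)\big),\qquad b=t\big(r_\pi-(1-\gamma)V(s_0)\big)+c,\qquad u=e^y-1 .$$
Then $-|t|\,\|V\|_{\rm span}\le y\le u\le0$ and $b\ge-|t|$, so $bu\le t^2\|V\|_{\rm span}$. Inequality (5) reads $y-b\le\gamma\log(P_\pi e^y)$, and therefore
$$e^y(1-b)\le e^{y-b}\le(P_\pi e^y)^\gamma\le1-\gamma+\gamma P_\pi e^y .$$
Rearranging gives $(I-\gamma P_\pi)u\le b+bu\le b+t^2\|V\|_{\rm span}$. Multiplying by $(I-\gamma P_\pi)^{-1}$, we obtain
$$y\le u\le t\big(V^\pi-V(s_0)\big)+H_\gamma\big(c+t^2\|V\|_{\rm span}\big),$$
which is the claim. ∎

Write $\sigma=\|\widehat V^\star\|_{\rm span}$ and $\zeta=\ell/\lambda+\lambda\sigma$. Repeating the derivation of (7) with Lemma 8 shows that, on $\mathcal E(\lambda,\ell)$,
$$\|\widehat V^\star-V^\star\|_\infty\le H_\gamma\zeta\qquad\text{and}\qquad V^\pi\ge V^\star-H_\gamma(2\zeta+\varepsilon_\pi)\quad\text{for every }\pi. \tag{8}$$
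In each of the next two proofs, the remaining task is to bound $\sigma$.

### 9.1 Discounted Reduction

*Proof of Theorem 2.* Take $\ell=\log(8SA/\delta)/n$ and $\lambda=(1-\gamma)/4$. We work on $\mathcal E(\lambda,\ell)$, which has probability at least $1-\delta$. Since $\ell H_\gamma^2=H$, we have $H_\gamma\zeta=4H+\sigma/4$. Lemma 9 in the appendix and (8) give
$$\|\widehat V^\star-H_\gamma\rho^\star\|_\infty\le5H+\sigma/4 .$$
Because $\rho^\star$ is constant, $\sigma\le10H+\sigma/2$, that is, $\sigma\le20H$. Hence $H_\gamma\zeta\le9H$ and $\|\widehat V^\star-H_\gamma\rho^\star\|_\infty\le10H$. Since $\eta=20(1-\gamma)H$, the estimation bound follows.

If $\varepsilon_\pi\le H_\gamma/n$, then $H_\gamma\varepsilon_\pi\le H/(n\ell)\le H$. By (8) and Lemma 9,
$$V^\pi\ge V^\star-19H\ge H_\gamma\rho^\star-20H,$$
and so $\rho^\pi\ge(1-\gamma)\min_sV^\pi(s)\ge\rho^\star-\eta$. ∎

### 9.2 Average-Reward Plug-In Approach

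We adapt the usual hitting-time bound on the span (see Bartlett and Tewari, 2009) to an exponential of $\widehat V^\star$, with the trajectory drawn from the true MDP.

*Proof of Theorem 3.* Take $\ell=\log(2SA/\delta)/n$, $z=\sqrt{D\ell}$, and $\lambda=z/D$. Gains lie in $[0,1]$ and $\eta=6z$, so we may assume $z\le1/6$.

Fix any $\gamma\in(0,1)$ and a sample in $\mathcal E(\lambda,\ell)$. For all $(s,a)$ we have $\widehat V^\star(s)\ge\gamma\widehat P_{sa}\widehat V^\star\ge\widehat P_{sa}\widehat V^\star-1$. Put $g=\exp\big(-\lambda(\widehat V^\star-\min_s\widehat V^\star(s))\big)$, so that $0<g\le1$. Then (4) with $t=-\lambda$ gives
$$P_{sa}g\ge e^{-\lambda-\ell}g(s)\ge g(s)-\lambda-\ell .$$
Along a trajectory $(X_k)$ of any policy in the true MDP, $g(X_k)+(\lambda+\ell)k$ is thus a submartingale with bounded increments. Start at a minimizer of $\widehat V^\star$ and follow a policy that reaches a maximizer in expected time at most $D$. Optional stopping yields
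$$e^{-\lambda\sigma}\ge1-(\lambda+\ell)D=1-z-z^2\ge1-2z+2z^2\ge e^{-2z}.$$
Therefore $\sigma\le2D$ and $\zeta\le3z$. By (8),
$$(1-\gamma)\|\widehat V^\star-V^\star\|_\infty\le3z,\qquad(1-\gamma)(V^\star-V^\pi)\le6z+\varepsilon_\pi\quad\text{for every }\pi. \tag{9}$$

Now fix a sequence $\gamma_j\uparrow1$. For each $j$, Lemma 7 shows that (9) holds at $\gamma_j$ with probability at least $1-\delta$. Any events $E_j$ satisfy $\mathbb P(\limsup_jE_j)\ge\limsup_j\mathbb P(E_j)$. So with probability at least $1-\delta$, (9) holds for infinitely many $j$. Along those indices the normalized values converge to the corresponding gains, and $\varepsilon_\pi\to0$ for every policy that is bias-optimal for $\widehat P$. Passing to the limit proves both claims. ∎

## 10 Conclusion

The sharp guarantees for the plug-in approach follow from a Chernoff bound whose parameter is shared by all rows and optimized only at the end. In that form the bound is monotone, so it transfers to the empirical fixed point. It also becomes linear after exponentiation, so it can be summed over the horizon. Since Lemma 6 concerns arbitrary monotone contractions, it may help with other fixed-point estimators whose coordinates are built from independent data.

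## References

- A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.
- P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Y. Fei, Z. Yang, Y. Chen, and Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2021.
- R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18, 1972.
- Y. Jin and A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*, 2021.
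- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- G. Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 72, 2024.
- O. Mortensen and M. S. Talebi. Recursive entropic risk optimization in discounted MDPs: Sample complexity bounds with a generative model. arXiv:2506.00286, 2025.
- A. Pananjady and M. J. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. *IEEE Transactions on Information Theory*, 67, 2021.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- J. Wang, M. Wang, and L. F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.
- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.
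- Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
- M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.
- M. Zurek and Y. Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. *ALT*, 2025.
- M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## Appendix A: Auxiliary Lemma

The following known facts are used only for Theorem 2. The second appears in Wei et al. (2020).

**Lemma 9.** *Let $\gamma\in(0,1)$. Every policy satisfies $\rho^\pi\ge(1-\gamma)\min_sV^\pi(s)$. If $\rho^\star$ is constant, then $\|V^\star-H_\gamma\rho^\star\|_\infty\le\|h^\star\|_{\rm span}$.*

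*Proof.* The Cesàro limit $P_\pi^\infty$ of the powers of $P_\pi$ is a stochastic matrix with $P_\pi^\infty P_\pi=P_\pi^\infty$ and $P_\pi^\infty r_\pi=\rho^\pi$. Applying it to $V^\pi=r_\pi+\gamma P_\pi V^\pi$ gives $\rho^\pi=(1-\gamma)P_\pi^\infty V^\pi$, which proves the first claim.

If $\rho^\star$ is constant, subtracting $H_\gamma\rho^\star$ from $V^\star=M(r+\gamma PV^\star)$ and letting $\gamma\uparrow1$ gives $\rho^\star+h^\star=M(r+Ph^\star)$. Put $h=h^\star-\min_sh^\star(s)\ge0$ and $U=H_\gamma\rho^\star+h$. Then
$$M(r+\gamma PU)\le\gamma H_\gamma\rho^\star+M(r+Ph)=U,$$
and iterating gives $V^\star\le U\le H_\gamma\rho^\star+\|h^\star\|_{\rm span}$. Taking $h=h^\star-\max_sh^\star(s)\le0$ reverses the inequalities and gives $V^\star\ge H_\gamma\rho^\star-\|h^\star\|_{\rm span}$. ∎
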